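# LOCAL MINIMA AND GLOBAL CONVERGENCE IN THE LEAST-SQUARES FITTING OF POSITIVE SUMS OF EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

**Introduction.** An iterative least-squares fit runs two risks. It may settle at a local minimum far above the least attainable sum of squares, or it may enter a narrow curved valley and hardly advance. Marquardt [1] asked for methods whose convergence is prompt as well as guaranteed. Sums of exponentials are the standard hard case [2], since their normal equations become nearly singular when exponents are close or terms are numerous.

This paper bounds both risks for sums of $k$ exponentials with nonnegative amplitudes and with exponents in a given interval.

First, for arbitrary data, *every* local minimum of the sum of squares is within a factor $c$ of the global minimum. For equally spaced, equally weighted observations, with positive decay rates confined to a ratio of at most $\kappa$, we have $c\le(1+\kappa)^2/(4\kappa)$. For any design and weights, $c\le\cosh^2(XS/2)$, where $X$ and $S$ are the ranges of the abscissas and of the admissible exponents. Both constants are sharp. Neither involves the number of terms, the number of observations, or the separation of the exponents.

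Second, after one convex projection of the data, a Gauss–Newton iteration with curved corrections comes within the factor $1+2c$, up to an additive error $\varepsilon$ times the initial sum of squares, in $O(c\log(2/\varepsilon))$ iterations from any start. Each correction can be approximated by Newton steps. Their number is polynomial in $k$, logarithmic in the accuracy, and independent of the separation, although exponential in $XS$.

Third, there are exact data with exponents of order $h$ apart, and a start, for which Marquardt's algorithm needs at least of order $h^{-(k-3/2)}$ iterations to halve the sum of squares, however its damping and scaling are chosen. The present method needs $O(\log^2(1/h))$ Newton steps. All counts assume exact arithmetic.

**Statement of problem.** Let $x_1<\dots<x_n$, with $n>2k$, and let $w_1,\dots,w_n>0$. Let $I=[s_-,s_+]$, $X=x_n-x_1$, $S=s_+-s_->0$, and
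$$\varphi(s)=(w_1e^{x_1s},\dots,w_ne^{x_ns}).$$
The model, with parameters $b=(a,t)$, is
$$f(b)=\sum_{j=1}^k a_j\varphi(t_j),\qquad a_j\ge0,\quad t_j\in I. \tag{1}$$
Given weighted data $Y\in\mathbb R^n$, we seek to minimize
$$\Phi(b)=\|Y-f(b)\|^2. \tag{2}$$
The least value is $\Phi_{\min}$. Local minima are understood relative to the constraints in (1).

Let $\mathcal E$ be the set of vectors (1). Let $\mathcal C$ be the convex cone of all vectors $f(\nu)=\int\varphi\,d\nu$, where $\nu$ is a finite nonnegative measure on $I$. Both sets are closed, because $\nu(I)$ is bounded by a multiple of $\|f(\nu)\|$.

When the $t_j$ are distinct, $T$ denotes the span of the $2k$ vectors $\varphi(t_j),\varphi'(t_j)$. If all $a_j>0$, this is the range of the Jacobian $P$ of $f$. The orthogonal projections on $T$ and on its complement are $\Pi$ and $\Pi^\perp$. The least sum of squares predicted by linearization is
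$$\langle\Phi\rangle=\|\Pi^\perp Y\|^2 .$$

**Methods in current use.** Marquardt's algorithm adds to $b$ a correction
$$\delta=K(P^TP+\lambda D)^{-1}P^T(Y-f),\qquad \lambda\ge0,\quad 0<K\le1, \tag{3}$$
where $D$ is a positive definite scaling matrix. It accepts the correction only if $\Phi$ does not increase. General complexity bounds, such as [3], concern the size of the gradient and leave the quality of the fit open. For related peak models, [4] and [5] obtain regions of convexity around the true parameters.

If the number of terms is left free, the problem is convex [6]. Ruhe [7] used this to start a nonlinear iteration, and convex programming can recover positive sums from exact data without separation [8]. With $k$ prescribed and inexact data,the problem is not convex.

The closest results are in approximation theory [9], [10]. A classical count of sign changes excludes false nondegenerate stationary points when the data are fitted exactly. In the related rational approximation problem, Baratchart, Stahl and Wielonsky [11] prove uniqueness for a fixed, sufficiently regular Markov function as the degree tends to infinity. We know of no earlier bound that covers all local minima, arbitrary data and every $k$.

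The correction used below is a generalized Gaussian quadrature. Such rules have been computed by Newton continuation in [12]. For observations on a whole half-line, the iteration is the rational Krylov algorithm of [13], whose local convergence for symmetric systems is proved in [14].

**Qualitative analysis of the problem.** Transtrum, Machta and Sethna [15] observed that the curvature of ill-conditioned models is mainly an effect of their coordinates, and they proposed curved corrections. For the model (1) this observation has an exact global form. The set $\mathcal E$ is a graph over a convex cone in each of its tangent spaces. Seen from the point of tangency, it stays within a fixed acute angle of that space.

The reason for the angle is a count. The $k$ current exponents cut the line into $k+1$ open intervals, and the $k$ exponents of a competing fit must miss one of them. The missed interval supplies a tangent direction along which the competitor's terms cannot cancel.

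**Theoretical basis of algorithm.** For $v\in\mathbb R^n$ write $v(s)=v\cdot\varphi(s)$. Let $z=(z_1,\dots,z_m)$ be a list of reals, with repetitions allowed and $m\le2k+1$. Put $\pi_z(s)=\prod_l(s-z_l)$. Let $U(z)$ be the span of the divided differences
$$\varphi[z_1],\ \varphi[z_1,z_2],\ \dots,\ \varphi[z_1,\dots,z_m],$$
and let $\Pi_z$ be the orthogonal projection on it. Let $\Lambda(z)$ be the vector of $m\times m$ minors of the matrix with these columns.

The Harish-Chandra–Itzykson–Zuber formula [16] states that
$$\frac{\det(e^{u_iz_l})}{\prod_{i<l}(u_l-u_i)(z_l-z_i)}
=\frac1{1!\cdots(m-1)!}\int\exp\Big(\sum_l z_l\,(V\operatorname{diag}(u)V^*)_{ll}\Big)dV,$$
where $dV$ is Haar probability measure on the unitary group. Hence each coordinate of $\Lambda(z)$ is symmetric in $z$ and has the form
$$\int_{[x_1,x_n]^m}e^{y\cdot z}\,d\beta(y),\qquad \beta\ge0,\quad\beta\ne0. \tag{4}$$
For lists of equal length it follows that
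$$G(z;z'):=\Lambda(z)\cdot\Lambda(z')>0. \tag{5}$$
For empty lists we take $G=1$. By the Cauchy–Binet formula, $G$ is the determinant of the inner products of the two sets of divided differences. We use two consequences.

For a list $R$ of length at most $2k$, put $\psi_R(s)=\Pi_R^\perp\varphi[R,s]$. Newton's interpolation formula and the Schur complement formula give
$$\Pi_R^\perp\varphi(s)=\pi_R(s)\psi_R(s),\qquad
\psi_R(s)\cdot\psi_R(s')=\frac{G(R,s;R,s')}{G(R;R)}>0. \tag{6}$$

For lists $z,z'$ of equal length at most $2k$, and any real $u$, there is a vector $v\in\varphi[z',u]+U(z')$ with
$$v(s)=\pi_z(s)\,\frac{G(z,s;z',u)}{G(z;z')}. \tag{7}$$
To see this, replace $\varphi[z,s]$ by $\varphi(s)$ in the determinant $G(z,s;z',u)$. This multiplies it by $\pi_z(s)$. Now expand along that row.

Let $\theta$ be the largest angle between $\psi_R(s)$ and $\psi_R(s')$, for $s,s'\in I$ and lists $R$ of at most $2k-1$ points of $I$. By (6) and compactness, $\theta<\pi/2$. Define
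$$c=\sec^2\theta .$$

THEOREM 1. *Let $f=f(b)$, where $t_1<\dots<t_k$. Then every $f'\in\mathcal E$ satisfies*
$$\|\Pi^\perp(f'-f)\|\le\sin\theta\,\|f'-f\|. \tag{8}$$

*Proof.* One of the $k+1$ open intervals determined by the $t_j$ contains no exponent of $f'$. From the list $Z=(t_1,t_1,\dots,t_k,t_k)$ delete one copy of each finite endpoint of that interval, and call the result $R$. Then $f\in U(R)$. Outside the chosen interval, $\pi_R$ does not change sign, so there is $\sigma=\pm1$ with $\sigma\pi_R\ge0$ at every exponent of $f'$.

By (6), $\Pi_R^\perp(f'-f)$ is a nonnegative combination of vectors $\sigma\psi_R(s)$, $s\in I$. A circular cone of half-angle $\theta$ is convex. Therefore
$$\Pi_R^\perp(f'-f)\ \text{lies within the angle }\theta\text{ of }\sigma\psi_R(u),\quad\text{for each }u\in I. \tag{9}$$
Take for $u$ a deleted point. Then $T=U(Z)$ contains both $U(R)$ and $\psi_R(u)$, and (8) follows. ∎

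THEOREM 2. *For arbitrary $Y$, every local minimum $b$ of (2) satisfies*
$$\Phi(b)\le c\,\Phi_{\min}. \tag{10}$$
*Moreover, for each $f'\in\mathcal E$ there is a list $z$ of at most $2k$ points of $I$ such that*
$$\|f(b)-f'\|^2\le c\,\|\Pi_z(Y-f')\|^2. \tag{11}$$

*Proof.* Put $f=f(b)$, $r=Y-f$ and $d=f'-f$. We shall find a list $R$ of at most $2k-1$ points, a sign $\sigma$ and a point $u\in I$ such that
$$f\in U(R),\qquad r\perp U(R),\qquad \sigma\,r\cdot\psi_R(u)\le0, \tag{12}$$
and such that $\sigma\pi_R\ge0$ at the exponents of $f'$.

Call $t_j$ active if $a_j>0$. At an active point $r(t_j)=0$, and at an interior active point also $r'(t_j)=0$. If there are $k$ distinct interior active points, then $r\perp T$, and the choices in Theorem 1 serve.

Otherwise let $R$ list each interior active point twice and each active endpoint of $I$ once. Then $\pi_R$ has a single sign $\sigma$ on $I$, the first two conditions in (12) hold, and
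$$r(s)=\pi_R(s)\;r\cdot\psi_R(s).$$
At least one of the following cases occurs.

i. An endpoint $u$ is active. The derivative of $r(s)$ at $u$ in the direction into $I$ is nonpositive. Since $u$ is a simple zero of $\pi_R$, the third condition holds.

ii. Some $a_j=0$. By local minimality, $r(s)\le0$ for all $s\in I$ near $t_j$. Take for $u$ any such point not in $R$.

iii. Two terms with positive amplitudes $a,a'$ share an interior exponent $u$. Move their exponents to $u+a'h$ and $u-ah$. The change in $\Phi$ is
$$-aa'(a+a')\,r''(u)\,h^2+O(h^3),$$
so $r''(u)\le0$. Since $u$ is a double zero of $\pi_R$, the third condition holds.

Now (9) is valid as before. Let $p$ be the unit vector along $\sigma\psi_R(u)$. The component of $\Pi_R^\perp d$ along $p$ is nonnegative, its remaining component has length at most $\sin\theta\,\|d\|$, and $r\cdot p\le0$. Hence $r\cdot d\le\sin\theta\,\|r\|\|d\|$, and
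$$\|Y-f'\|^2=\|r-d\|^2\ge\cos^2\theta\,\|r\|^2 .$$
This proves (10).

For (11), put $e=Y-f'=r-d$. Then $\Pi_Rd=-\Pi_Re$, and
$$\cos\theta\,\|\Pi_R^\perp d\|\le p\cdot d\le-p\cdot e .$$
Take $z=(R,u)$. ∎

When $f'$ is the true mean, (11) bounds the error of any local minimum by a component of the noise in at most $2k$ dimensions. The subspace depends on the data.

THEOREM 3. *Let $t_1<\dots<t_k$ lie in $I$. For each $Y\in\mathcal C$ there is exactly one $f'\in\mathcal E$ with $\Pi f'=\Pi Y$. It satisfies*
$$\|Y-f'\|^2+\|\Pi^\perp f'\|^2\le\|\Pi^\perp Y\|^2. \tag{13}$$

*Proof.* By (5), the functions $v(s)$ with $v\in T$ form a Chebyshev space of dimension $2k$. For such a space on a compact interval, every nonnegative measure has the same moments as a nonnegative measure with at most $k$ atoms [17, Ch. II]. This gives existence. The difference of two solutions involves at most $2k$ exponents and is orthogonal to $T$, so it vanishes by (5).

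Let $Z$ list the $t_j$ twice, and let $Z'$ list twice the $k$ exponents of $f'$, including any with zero amplitude. Fix $u\in I$ and apply (7) with $z=Z'$ and $z'=Z$. We obtain $v\in\psi_Z(u)+T$ such that $v(s)\ge0$, with equality at the exponents of $f'$. Since $Y-f'\perp T$ and $Y\in\mathcal C$,
$$(Y-f')\cdot\psi_Z(u)=(Y-f')\cdot v=Y\cdot v\ge0 .$$
By (6), $\Pi^\perp f'$ is a nonnegative combination of the vectors $\psi_Z(u)$. Thus the two terms of
$$\Pi^\perp Y=(Y-f')+\Pi^\perp f'$$
have a nonnegative inner product, which proves (13). ∎

For data in $\mathcal C$, the full curved correction therefore does at least as well as linearization predicts, however long it is. No neighborhood has to be chosen.

**Scale of measurement.** The constant $c$ does not depend on how the parameters are scaled. It can be bounded in terms of the design and the interval alone.

THEOREM 4. *For every design,*
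$$c\le\cosh^2(XS/2). \tag{14}$$
*If the $x_i$ are equally spaced, the weights are equal, and $s_+<0$, then*
$$c\le\frac{(1+\kappa)^2}{4\kappa},\qquad\kappa=\frac{s_-}{s_+}. \tag{15}$$
*For every $k$, these are the least constants for which (10) holds throughout the respective classes of designs.*

*Proof.* By (6), the angle between $\psi_R(s)$ and $\psi_R(s')$ equals the angle between $p=\Lambda(R,s)$ and $q=\Lambda(R,s')$. By (4), the ratios $p_i/q_i$ lie in a positive interval $[\alpha,\alpha']$ with $\alpha'/\alpha\le e^{XS}$. Summing the inequalities $(p_i-\alpha q_i)(\alpha'q_i-p_i)\ge0$ gives the familiar bound
$$(\alpha+\alpha')\,p\cdot q\ge\|p\|^2+\alpha\alpha'\|q\|^2\ge2\sqrt{\alpha\alpha'}\,\|p\|\|q\| .$$
This proves (14).

For (15) we use the Christoffel–Darboux argument. Let the spacing be $h$ and put $\zeta=e^{hs}\in(0,1)$. Identify $v\in\mathbb R^n$ with the polynomial $\sum v_i\zeta^{i-1}$. Then $V=U(R)^\perp$ consists of the polynomials of degree less than $n$ that are divisible by $\prod_l(\zeta-e^{hR_l})$. Let $V_0$ consist of its members of degree less than $n-1$.

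Both $V_0$ and $\zeta V_0$ have codimension one in $V$, and multiplication by $\zeta$ is an isometry between them. The reproducing kernels $W$ of $V$ and $W_0$ of $V_0$ therefore satisfy
$$W(\zeta,\zeta')=W_0(\zeta,\zeta')+p(\zeta)p(\zeta')=\zeta\zeta'W_0(\zeta,\zeta')+q(\zeta)q(\zeta')$$
for some real polynomials $p,q$. Eliminating $W_0$,
$$(1-\zeta\zeta')W(\zeta,\zeta')=q(\zeta)q(\zeta')-\zeta p(\zeta)\,\zeta'p(\zeta').$$
The inequality $(AA'-BB')^2\ge(A^2-B^2)(A'^2-B'^2)$ now gives, away from the points of $R$,
$$\frac{W(\zeta,\zeta)W(\zeta',\zeta')}{W(\zeta,\zeta')^2}
\le\frac{(1-\zeta\zeta')^2}{(1-\zeta^2)(1-\zeta'^2)}
=\frac{\sinh^2(h(s+s')/2)}{\sinh(hs)\sinh(hs')}
\le\frac{(s+s')^2}{4ss'} .$$
The last step uses the logarithmic convexity of $\sinh(u)/u$. The left side is the squared secant of the angle in question. This proves (15), the points of $R$ being covered by continuity.

For sharpness, let $\theta_0$ be the angle between $\varphi(s_-)$ and $\varphi(s_+)$. In their plane take a unit vector $Y$ at the angle $\pi/2+\eta$ from $\varphi(s_-)$, on the side of $\varphi(s_+)$, with $\eta>0$ small. The point with all $a_j=0$ and all $t_j=s_-$ is a local minimum with $\Phi=1$, whereas $\Phi_{\min}\le\cos^2(\theta_0-\eta)$.

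Now $\sec^2\theta_0$ tends to the bound (15) as $h\to0$ and $nh\to\infty$. It tends to the bound (14) when $w_1^2e^{x_1(s_-+s_+)}=w_n^2e^{x_n(s_-+s_+)}$ and the other weights tend to zero. ∎

**Construction of the algorithm.** Begin with any admissible $b^{(0)}$ whose exponents are distinct.

i. Find the point $\bar Y$ of $\mathcal C$ nearest to $Y$. This convex problem is solved once, and its cost is not estimated here.

ii. Form $T$ from the exponents of $b^{(N)}$. Let $f(b^{(N+1)})$ be the solution in $\mathcal E$ of
$$\Pi f=\Pi\bar Y. \tag{16}$$

iii. If this solution equals $\bar Y$, keep it from then on. Otherwise repeat ii.

THEOREM 5. *The iteration is well defined. For arbitrary $Y$, all $N$, and $0<\eta\le1$,*
$$\Phi(b^{(N)})\le\big(1+(1+\eta)c\big)\Phi_{\min}+2\Big(1-\frac\eta{3c}\Big)^N\Phi(b^{(0)}). \tag{17}$$
*If $Y\in\mathcal C$, then $\Phi$ never increases, and*
$$\Phi(b^{(N)})\le(1+\eta)c\,\Phi_{\min}+\Big(1-\frac\eta{3c}\Big)^N\Phi(b^{(0)}). \tag{18}$$
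*In that case either the first correction fits $Y$ exactly, or the parameters, ordered by exponent, converge to a stationary point with positive amplitudes and distinct exponents.*

*Proof.* Suppose first that $Y=f(\nu)\in\mathcal C$. If $Y\in\mathcal E$, the first correction gives $Y$, by uniqueness in Theorem 3. So let $Y\notin\mathcal E$.

We claim that no sum $f'$ of fewer than $k$ terms satisfies $\Pi_zf'=\Pi_zY$ for a list $z$ of $2k$ points of $I$. By (7), with the spare zeros placed outside $I$, the space $U(z)$ supplies a function that is positive on $I$ except for double zeros at the exponents of $f'$. Its integral against $\nu$ would vanish, and then $Y$ would lie in $\mathcal E$. This proves the claim.

Hence each new iterate has $k$ distinct exponents and positive amplitudes. Since $\Pi_z$ is continuous in $z$, the same is true of every limit point.

Let $f,f'$ be consecutive fits, with sums of squares $\Phi,\Phi'$, and put $r=Y-f$. Since $f\in T$, we have $\Phi=\|\Pi r\|^2+\langle\Phi\rangle$. Theorem 3 gives
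$$\Phi'\le\langle\Phi\rangle,\qquad \Phi-\Phi'\ge\|\Pi r\|^2+\|\Pi^\perp f'\|^2=\|f'-f\|^2. \tag{19}$$
Let $f^*$ be a best fit and $d=f^*-f$. Theorem 1 implies $\|\Pi^\perp r-d\|\ge\cos\theta\,\|\Pi^\perp r\|$. Therefore
$$\cos\theta\,\sqrt{\langle\Phi\rangle}\le\sqrt{\Phi_{\min}}+\sqrt{\Phi-\langle\Phi\rangle}.$$
Squaring,
$$\langle\Phi\rangle\le(1+\eta)c\,\Phi_{\min}+\ell\,(\Phi-\langle\Phi\rangle),\qquad \ell=(1+1/\eta)c .$$
Equivalently,
$$\langle\Phi\rangle-(1+\eta)c\,\Phi_{\min}\le\frac{\ell}{1+\ell}\big(\Phi-(1+\eta)c\,\Phi_{\min}\big). \tag{20}$$
As $1+\ell\le3c/\eta$, this proves (18).

After the first correction, the ordered iterates lie in a compact set of parameters with positive amplitudes and distinct exponents. On such parameters $f$ is an injective immersion, by (5). Thus $\|b'-b\|\le C\|f'-f\|$, and also $\|\nabla\Phi(b)\|\le C\|\Pi r\|\le C\|f'-f\|$. By (19),
$$\Phi-\Phi'\ge C^{-2}\|\nabla\Phi(b)\|\,\|b'-b\|,$$
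and $\Phi'=\Phi$ only if $b'=b$. For an analytic function, a bounded sequence with these two properties converges [18, Theorem 3.2]. The limit is stationary because $f'-f\to0$.

For general $Y$, every $g\in\mathcal C$ satisfies
$$\|Y-\bar Y\|^2+\|\bar Y-g\|^2\le\|Y-g\|^2 .$$
Use this for the best fit and for the initial fit, and apply (18) to $\bar Y$. With $B=(1+\eta)c\ge1$, the inequality
$$\|Y-f\|^2\le(1+B)\big(\|Y-\bar Y\|^2+B^{-1}\|\bar Y-f\|^2\big) \tag{21}$$
then gives (17). ∎

The $2k$ equations (16) are nonlinear, so we must show that the ill-conditioning has not merely been moved into them. We take as unknowns the first $2k$ power moments of the measure, and use a local norm of the kind introduced in [19]. Each Newton step requires a symmetric eigenproblem of order $k$, the values of $\varphi$ and $\varphi'$ at $k$ points, and a linear system of order $2k$.

THEOREM 6. *Let $0\ne Y\in\mathcal C$, let $T$ be as in Theorem 3, and let $0<\varepsilon<1$. For an absolute constant $C$, at most*
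$$Ck^Ce^{CXS}\log(2/\varepsilon)$$
*Newton steps produce $f''\in\mathcal E$, with $k$ distinct exponents, such that*
$$\|Y-f''\|\le\|\Pi^\perp Y\|+\varepsilon\|Y\|. \tag{22}$$

*Proof.* Rescale $s$, and absorb factors into the weights and amplitudes. We may then suppose that $I=[0,1]$, that $x_i\in[0,L]$ with $L=XS$, and that $\|\varphi(0)\|=\|Y\|=1$. In particular $\nu(I)\le\|f(\nu)\|$ for $\nu\ge0$.

The letter $\Gamma$ denotes quantities of the form $Ck^Ce^{CL}$, not always the same. Write $G(z)=G(z;Z^\circ)$, where $T=U(Z^\circ)$. This function has the form (4).

*Coordinates.* Let $m$ be a real linear functional on polynomials of degree less than $2k$. Suppose that the forms $m(\omega q^2)$, $\deg q<k$, are positive definite for $\omega=s$ and for $\omega=1-s$. By Gaussian quadrature, $m$ is integration against a unique measure $\mu_m$ with $k$ atoms in $(0,1)$. In this proof $t_1,\dots,t_k$ denote those atoms, and $Z$ lists them twice. Put $F(m)=\Pi f(\mu_m)$.

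For a real or complex functional $u$, let $\|u\|_m$ be the least constant such that
$$|u(\omega q_1q_2)|\le\|u\|_m\;m(\omega|q_1|^2)^{1/2}\,m(\omega|q_2|^2)^{1/2}$$
for both $\omega$ and all complex $q_1,q_2$ of degree less than $k$. If $u$ is real and $\|u\|_m<1$, then $m+u$ is admissible and
$$\|\cdot\|_{m+u}\le\|\cdot\|_m/(1-\|u\|_m).$$

Put
$$\pi=\prod_j(s-t_j),\qquad \pi_j=\frac{\pi}{s-t_j},\qquad \vartheta=\min_j t_j(1-t_j)\,m(\pi_j^2).$$
The $\pi_j$ are orthogonal for both forms, and $m(\omega\pi_j^2)\ge\vartheta$. Hence
$$\|u\|_m\le\frac k\vartheta\max_{\omega,i,j}|u(\omega\pi_i\pi_j)|. \tag{23}$$

Let $\mathcal H\varphi$ be the Hermite interpolant of $\varphi$ at $Z$, and put $Ju=\Pi\,u(\mathcal H\varphi)$. Since $G(Z)>0$, the map $J$ is invertible onto $T$. Define $\tau(s)=J^{-1}\Pi\varphi[Z,s]$. The identity $\varphi=\mathcal H\varphi+\pi^2\varphi[Z,\cdot]$ gives, for each measure $\nu$,
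$$J^{-1}\Pi f(\nu)=\nu+\int\pi^2\tau\,d\nu, \tag{24}$$
where the first term on the right is regarded as a functional.

*The remainder.* We claim that
$$\|\tau(s)\|_m\le\Gamma/\vartheta\qquad(s\in\mathbb C,\ |s|\le3). \tag{25}$$
First replace $Z$ by distinct points $z_1,\dots,z_{2k}$ of $I$, all different from $z_0=s$. Put $z=(z_0,\dots,z_{2k})$ and $g_l=G(z\setminus z_l)/G(z\setminus z_0)$. Cramer's rule gives
$$\sum_l\frac{g_l}{\pi_z'(z_l)}\,\Pi\varphi(z_l)=0 .$$
Subtract this from $\Pi\varphi[z]=\sum_l\Pi\varphi(z_l)/\pi_z'(z_l)$. The term $l=0$ cancels, and for $l\ge1$ the functional $J^{-1}\Pi\varphi(z_l)$ is evaluation at $z_l$. A polynomial $p$ of degree less than $2k$ has $p[z]=0$. Therefore
$$\tau(s)(p)=-\sum_l\frac{g_l\,p(z_l)}{\pi_z'(z_l)} .$$

Take $p=\omega\pi_R$ with $R=(z_3,\dots,z_{2k})$. The sum becomes the second divided difference $(\omega g)[z_0,z_1,z_2]$, for any function $g$ with the values $g_0,g_1,g_2$ at those points. To choose $g$, put $\chi(y)=(y-z_0)(y-z_1)(y-z_2)$, and let $\zeta,\zeta',\zeta''$ be the roots of $\chi(y)=\chi(\zeta)$. Set
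$$g(\zeta)=G(R,\zeta',\zeta'')/G(R,z_1,z_2).$$
This function has the required values, and it is entire because $G$ is symmetric. On $|\zeta|=4$ the roots have modulus at most $10$, so $|g|\le e^{20L}$ by (4). Cauchy's formula bounds the divided difference by $Ce^{20L}$.

Let the points coalesce to $Z$, with $z_1\to t_i$ and $z_2\to t_j$. Then $p\to\omega\pi_i\pi_j$, and (23) yields (25).

*The nonlinear term.* Choose a basis of the polynomials of degree less than $k$ that is orthonormal for $m$. Let $H$ and $H_1$ be the matrices of $(m+u)(q_1q_2)$ and $(m+u)(sq_1q_2)$, and put $M=H^{-1}H_1$. For complex $u$ with $\|u\|_m\le1/3$, the matrix $H$ is within $1/3$ of the identity, and $\|H_1\|\le4/3$. So $\|H^{-1}\|\le3/2$ and $\|M\|\le2$.

Let $v$ be the vector of the linear form $q\mapsto u(\pi q)$. For the index $j$ that attains $\vartheta$, write
$$\pi=\pi_j\,\big((1-t_j)s-t_j(1-s)\big).$$
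The definition of the norm and Schwarz's inequality give $\|v\|\le\sqrt\vartheta\,\|u\|_m$.

For real $u$, the matrix $M$ represents multiplication by $s$ in $L^2(\mu_{m+u})$. In that space $\pi$ has the coordinates $H^{-1}v$, because $m(\pi q)=0$. Write $\tau=\sum\tau_ls^l$. By (24),
$$Q(u):=J^{-1}\big(F(m+u)-F(m)\big)-u=\sum_{l\ge0}\big(v^TM^lH^{-1}v\big)\tau_l .$$
By (25), $\|\tau_l\|_m\le3^{-l}\Gamma/\vartheta$. The series therefore extends $Q$ holomorphically to $\|u\|_m\le1/3$, and the factors $\vartheta$ cancel:
$$\|Q(u)\|_m\le\Gamma\|u\|_m^2 .$$
Cauchy's estimate gives $\|DQ(u)\|\le\Gamma\|u\|_m$ for $\|u\|_m\le1/6$.

Consequently there is a number $\Gamma_1\ge6$, independent of $m$, such that the following hold with $\rho=1/(16\Gamma_1)$.

(a) If $\|u\|_m\le1/\Gamma_1$, a Newton step for the equation $F(\cdot)=F(m)$, taken from $m+u$, has error at most $\Gamma_1\|u\|_m^2$. Indeed the new error is $(1+DQ(u))^{-1}(DQ(u)u-Q(u))$.

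(b) If $y\in T$ and $\|J^{-1}(y-F(m))\|_m\le\rho$, then $F(m+u)=y$ has a real solution with $\|u\|_m\le2\rho$. This follows from the contraction principle.

*The right-hand side.* Suppose that $F(m)=\Pi f(\nu+\nu')$ with $\nu,\nu'\ge0$. We claim that
$$\|J^{-1}\Pi f(\nu)\|_m\le\Gamma_2, \tag{26}$$
where $\Gamma_2$ is again of the form $\Gamma$. By (7) and (4), the space $T$ supplies a function equal to $\omega\pi_j^2$ times a positive factor whose values on $I$ have ratio at most $e^L$. Its integral against $\nu$ is at most its integral against $\mu_m$. So
$$\nu(\omega\pi_j^2)\le e^Lm(\omega\pi_j^2).$$
Taking traces gives $\|\nu\|_m\le ke^L$. The inequality $(s-t_j)^2\le(1-t_j)^2s+t_j^2(1-s)$ gives $\nu(\pi^2)\le e^L\vartheta$. Now (24) and (25) prove (26).

*Continuation.* Let $m_0$ have unit masses at the points $j/(k+1)$, and put $f_0=f(\mu_{m_0})$. Then $\|f_0\|\le ke^L$, and $\vartheta\ge(k+1)^{-2k}$ at $m_0$. We follow the solutions of
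$$F(m)=\Pi(Y+\gamma f_0).$$
By (23)–(25), property (b) applies at $\gamma_0m_0$ for some $\gamma_0=\Gamma(k+1)^{2k}$. By (26), it applies again each time $\gamma$ is multiplied by $1-\rho/\Gamma_2$.

Start at $\gamma_0m_0$ and take one Newton step for each value of $\gamma$. A point within $\rho$ of one exact solution is within $3\rho/(1-2\rho)\le4\rho$ of the next, each distance being measured in the norm at that solution. By (a), the Newton step brings it back within $\rho$. After $\Gamma\log(2/\varepsilon)$ steps we have $\gamma\|f_0\|\le\varepsilon/3$.

Let $m$ be the last exact solution and $f'=f(\mu_m)$. Theorem 3, applied to $Y+\gamma f_0$, gives $\|Y-f'\|\le\|\Pi^\perp Y\|+2\varepsilon/3$. In particular $m(1)\le\|f'\|\le3$.

Write $\varphi=\sum\varphi_ls^l$, and let $\mathbf 1$ be the coordinate vector of the constant polynomial. Then
$$f(\mu_{m+u})=\sum_l(\mathbf 1^THM^l\mathbf 1)\,\varphi_l .$$
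This series is holomorphic and bounded by $4e^{2L}$ for $\|u\|_m\le1/3$. Hence $\|f(\mu_{m+u})-f'\|\le\Gamma\|u\|_m$, and $O(\log(\Gamma/\varepsilon))$ further Newton steps give (22). ∎

Since $\langle\Phi\rangle\le\|Y\|^2$, the approximate correction satisfies $\Phi'\le\langle\Phi\rangle+3\varepsilon\|Y\|^2$. Insert this in (20) with $\eta=1$, start from zero amplitudes, and replace $\varepsilon$ by $\varepsilon/(18c)$. Then (21) and the bound $c\le e^{XS}$ show that, for arbitrary data, one convex projection followed by $Ck^Ce^{CXS}\log^2(2/\varepsilon)$ Newton steps yields
$$\Phi\le(1+2c)\,\Phi_{\min}+2\varepsilon\|Y\|^2. \tag{27}$$

**Comparison with straight corrections.** Every correction (3) satisfies
$$\|Y-f-P\delta\|\le\|Y-f\|. \tag{28}$$
For $K=1$ it minimizes $\|Y-f-P\delta\|^2+\lambda\delta^TD\delta$, and the case $K<1$ follows by convexity. The next theorem therefore covers Marquardt's algorithm under every rule for $\lambda$, $D$ and $K$.

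THEOREM 7. *Fix $k\ge2$, a design, and an interior point $s_0$ of $I$. There are distinct numbers $\xi_j^*$ and a constant $c_0>0$ such that, for all small $h>0$, there are data $Y\in\mathcal E$ with exponents $s_0+h\xi_j^*$ and an admissible $b^{(0)}$ with the following property. If all corrections $\delta=b^{(N+1)}-b^{(N)}$ satisfy (28), and $\Phi$ never exceeds $\Phi(b^{(0)})$, then*
$$\Phi(b^{(N)})>\tfrac12\Phi(b^{(0)})\qquad\text{for }N\le c_0h^{-(k-3/2)} .$$

*Proof.* Put $t_j=s_0+h\xi_j$, $y=(a,\xi)$, and $M_l(y)=\sum a_j\xi_j^l$. From now on corrections are expressed in the coordinates $y$. Let $y^*=(a^*,\xi^*)$ be the $k$-point Gauss rule for the standard normal law, and let $Y$ be the corresponding sum. The map $(M_0,\dots,M_{2k-1})$ has a nonsingular derivative at $y^*$.

For a polynomial $q$ of degree at most $k-2$, consider the direction
$$\delta\xi_j=q(\xi_j^*),\qquad \delta a_j=a_j^*\big(q'(\xi_j^*)-\xi_j^*q(\xi_j^*)\big).$$
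Exactness of the Gauss rule and integration by parts give, at $y^*$,
$$DM_l\,\delta=\mathbb E\big[(\xi^lq)'-\xi^{l+1}q\big]=0\qquad(0\le l\le k),$$
$$D^2M_2[\delta,\delta]=\mathbb E\big[4\xi q(q'-\xi q)+2q^2\big]=-2\,\mathbb E[\xi^2q^2].$$
These directions form a space of dimension $k-1$, so they are the whole common kernel of $DM_0,\dots,DM_k$. Thus $D^2M_2$ is negative definite on that kernel. For some $C$ and all $\delta$ it follows that
$$\|\delta\|^2\le C\Big(-D^2M_2[\delta,\delta]+C\sum_{l\le k}(DM_l\,\delta)^2\Big). \tag{29}$$

Orthonormalize $\varphi(s_0),\varphi'(s_0),\dots,\varphi^{(n-1)}(s_0)$. In the resulting basis, coordinate $l$ of $f$ is $\gamma_lh^lM_l^h(y)$, where $\gamma_l\ne0$. As $h\to0$, the function $M_l^h$ tends to $M_l$ with all its derivatives, uniformly near $y^*$.

Choose a small ball $\Omega$ about $y^*$. For small $h$, the map $(M_0^h,\dots,M_{2k-1}^h)$ is uniformly bi-Lipschitz on $\Omega$. By (29) and continuity, whenever $y,y+\delta\in\Omega$,
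$$\|\delta\|^2\le C\big|M_2^h(y+\delta)-M_2^h(y)-DM_2^h(y)\delta\big|+C\sum_{l\le k}\big(DM_l^h(y)\delta\big)^2. \tag{30}$$

Fix a small $\rho>0$. Start at the point where $M_{2k-1}^h$ exceeds its value at $y^*$ by $\rho$, while $M_0^h,\dots,M_{2k-2}^h$ keep their values at $y^*$. Then
$$\Phi(b^{(0)})=\gamma_{2k-1}^2h^{4k-2}\big(\rho^2+O(h^2)\big).$$
By (28), $\|P\delta\|\le2\sqrt{\Phi(b^{(0)})}$. So at any iterate $y\in\Omega$, for $l\le2k-1$ and small $h$,
$$|M_l^h(y)-M_l^h(y^*)|+|DM_l^h(y)\delta|\le C\rho\,h^{2k-1-l}. \tag{31}$$
Hence $\|y-y^*\|+\|\delta\|\le C\rho$. If $\rho$ is small, all iterates therefore remain in $\Omega$.

Substituting (31) in (30) gives $\|\delta\|^2\le Ch^{2k-3}$. To halve $\Phi$, the value of $M_{2k-1}^h$ must change by at least $\rho/4$. This takes more than $c_0h^{-(k-3/2)}$ corrections. ∎

For these data, (27) with $\varepsilon$ a small multiple of $h^{4k-2}$ halves $\Phi$ in $O(\log^2(1/h))$ Newton steps.

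**Application to other problems.** A Gaussian peak $\exp(-(x-s)^2/2\sigma^2)$ is the product of $e^{xs/\sigma^2}$, a weight in $x$, and a positive function of $s$. Sums of peaks with a common known width and nonnegative heights are thus covered by Theorems 1–3, 5 and 6, with $XS/\sigma^2$ in place of $XS$. Here $S$ is the range allowed for the centers, and $c\le\cosh^2(XS/2\sigma^2)$.

The proof of Theorem 6 also applies when $n=2k$, where $\Pi$ is the identity. It then bounds the number of Newton steps needed to solve $2k$ exponential moment equations approximately, when the right side lies in $\mathcal C$.

Theorems 1, 2, 3 and 5 use only the analyticity of $\varphi$ and the inequality (5) for lists of at most $2k+1$ points near $I$. They therefore hold for $\varphi(s)=e^{sx}$ in $L^2(0,\infty)$, with $s_+<0$. There Cauchy's determinant gives
$$G(z;z')=\prod_{i,j}|z_i+z_j'|^{-1},\qquad c=\frac{(1+\kappa)^2}{4\kappa}.$$

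Let $Y(x)=v^Te^{Bx}v$ be the impulse response of a system of minimal order greater than $k$, with $B$ symmetric and negative definite. Let $I$ be the smallest interval containing the spectrum of $B$. Then $Y\in\mathcal C$. Equation (16) says that the two transfer functions agree, with their first derivatives, at the points $-t_j$. This is the iteration of [13].

By Theorem 5, that iteration decreases the error monotonically and converges from any $k$ distinct initial poles in $I$. Its limiting squared error is at most $c$ times the least attainable in $\mathcal E$, with $\kappa$ the condition number of $B$. This is a global counterpart of the local theorem in [14].

**Conclusion.** For positive sums of exponentials on a fixed design range and exponent interval, neither the quality of a local minimum nor the number of Newton steps needed to reach a comparable fit depends on the conditioning of the normal equations. Straight corrections that satisfy (28) and never increase the sum of squares do not share this independence.

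The guarantees concern the fitted values, and the parameters themselves may remain poorly determined. Amplitudes of mixed sign are not covered. Whether the factor $e^{CXS}$ in Theorem 6 can be replaced by a polynomial is left open.
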